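\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Range}{\mathrm{Range}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Fast and Statistically Optimal Matrix Recovery\\ from Rank-One Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to estimate a symmetric $p\times p$ matrix of rank $r$ from $m$ Gaussian rank-one projections with noise of variance $\tau^2$. We give a proper non-convex algorithm that needs only $m=\cO(pr)$ samples and attains the minimax spectral-norm error $\cO(\tau\sqrt{p/m})$, up to a relative error $\epsilon$, in time $\cO(mpr\log p+p^2r^2\log(1/\epsilon))$. No bound involves the condition number, and the guarantee extends to matrices of full rank. For $r\le p^{0.17}$, fast matrix multiplication makes the running time nearly linear in the size of the input. We prove unconditional lower bounds showing that this is optimal up to logarithmic factors.
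\end{abstract}

\section{Introduction}

\subsection{Setup}

Let $L_*\in\R^{p\times p}$ be an unknown symmetric matrix that has rank $r$, or is close to such a matrix. We wish to estimate it from the \emph{rank-one projections}
\begin{equation}\label{eq:model}
y_i=x_i^TL_*x_i+e_i,\qquad i=1,\dots,m,
\end{equation}
where the $x_i$ are known standard Gaussian vectors and the $e_i$ are noise. The estimate should be \emph{proper}, that is, symmetric and of rank at most $r$. Several tasks take this form.

\smallskip\noindent\textbf{Matrix sensing.} A rank-one sensing matrix occupies $p$ numbers instead of $p^2$, which makes~\eqref{eq:model} an economical way to measure a large matrix~\cite{cz,zjd}. The case $r=1$ contains real phase retrieval.

\smallskip\noindent\textbf{Covariance sketching.} The variance of a data stream along $x_i$ is a rank-one projection of its covariance~\cite{ccg}. Here $L_*$ is rarely of exactly low rank, and the error that governs its principal subspaces is the spectral one.

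\smallskip\noindent\textbf{Polynomial neural network learning.} A network with $r$ quadratic hidden units computes a possibly indefinite quadratic form of rank at most $r$~\cite{lss}. A proper estimate is a network of the same width.

\subsection{Our contributions}

Our starting point is the algorithm AP-ROM of Soltani and Hegde~\cite{sh}. Their main result bounds its spectral-norm error without reference to the condition number. It asks for $\cO(pr^2\log^4p\log(1/\epsilon))$ samples and $\cO(p^2r^3\log^5p\log^2(1/\epsilon))$ time, and the error contains a multiple of $\Tr(L_*)$ that does not decay with the number of iterations. Foucart and Subramanian~\cite{fs} later reached $\cO(pr)$ samples with an iterative method. That method uses exact SVDs of $p\times p$ matrices, and its error bound stays at the noise level as $m$ grows.

We improve on both results. Let $\cP_r(L_*)$ be a best rank-$r$ approximation of $L_*$. For every symmetric $L_*$ and every $m\ge Cpr$, our algorithm returns a proper estimate that satisfies, with high probability,
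\begin{equation}\label{eq:main}
\|\widehat L-L_*\|_2\le 3\sigma_{r+1}(L_*)+C\sqrt{\frac pm}\,\Big(\tau+\|L_*-\cP_r(L_*)\|_F\Big)+\epsilon\|L_*\|_2 .
\end{equation}
The noise needs only a bounded variance $\tau^2$, which the algorithm does not know. For rank-$r$ matrices the statistical error is $\tau\sqrt{p/m}$. The earlier guarantees that we know of at this sample size are in Frobenius norm, and give a spectral bound that is larger by a factor of at least order $\sqrt r$.

With ordinary matrix multiplication and $m=\Theta(pr)$, the running time is $\cO(p^2r^2\log(p/\epsilon))$. The two logarithms \emph{add}, whatever the spectrum of $L_*$. Running a randomized SVD in every iteration, as in~\cite{sh}, makes them multiply. For instance, doing so inside the method of~\cite{fs} would be expected to cost $p^2r^2\log p\log(1/\epsilon)$.

We also prove lower bounds for all algorithms. The rate $\tau\sqrt{p/m}$ cannot be improved, and attaining it takes $\Omega(mp)$ time. Without noise, recovery to a small inverse-polynomial accuracy takes $\Omega(p^2r)$ time for $r\geq 2$, even if polynomially many samples are on offer. For $r\le p^{0.17}$, an implementation of our algorithm with fast rectangular multiplication meets both time bounds up to logarithmic factors. For larger $r$ a gap remains. Our results are theoretical, and the absolute constants are large.

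\begin{table}[t]
\caption{Guarantees for a rank-$r$ matrix, without constants. Times refer to the smallest admissible $m$. The last column is the noise term of the error, in Frobenius (F) or spectral (S) norm; a dagger marks omitted logarithmic factors or additional terms. The works~\cite{fs,mcrae} use the bilinear model~\eqref{eq:bil}. The time for~\cite{fs} is our count for a direct implementation.}
\label{tab}
\centering\small\smallskip
\begin{tabular}{llll}
\toprule
Algorithm & Samples & Running time & Noise term\\
\midrule
Convex~\cite{cz} & $pr$ & semidefinite program & $\tau\sqrt{pr/m}$ (F)$^\dagger$\\
AP-ROM~\cite{sh} & $pr^2\log^4p\log\frac1\epsilon$ & $p^2r^3\log^5p\log^2\frac1\epsilon$ & $\tau\sqrt{p/m}$ (S)$^\dagger$\\
Hard thresholding~\cite{fs} & $pr$ & $p^3r\log\frac1\epsilon$ & $\tau$ (F)\\
Factored LASSO~\cite{mcrae} & $pr\log p$ & landscape result & $\tau\sqrt{pr/m}$ (F)$^\dagger$\\
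DB-ROM \textbf{[this paper]} & $pr$ & $p^2r^2\log\frac p\epsilon$ & $\tau\sqrt{p/m}$ (S)\\
\quad fast multiplication, $r\le p^{0.17}$ & $pr$ & $p^2r\,\mathrm{polylog}(p)\log\frac1\epsilon$ & $\tau\sqrt{p/m}$ (S)\\
Lower bounds (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}) & $pr$ & $p^2r$ & $\tau\sqrt{p/m}$ (S)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

Like AP-ROM, our method takes gradient steps and accesses the gradient only through matrix-vector products. There are three difficulties.

The first is that rank-one measurements lack the restricted isometry property (RIP), which led~\cite{sh} to draw fresh samples in each iteration. We clip the residuals at a constant multiple of their typical size. The clipped gradient satisfies a uniform RIP-type inequality, so one batch of $\cO(pr)$ samples serves all iterations.

The second is the cost of the projections. A gradient step along the tangent space of the current iterate needs only $\cO(r)$ products, but it misses the component of the error normal to that space. Finding $k$ normal directions costs $\cO(k\log p)$ products, and for an ill-conditioned matrix new directions can appear at many scales. Our key observation (Lemma~\ref{lem:normal}) is that the effective ranks of the normal components, \emph{summed over all scales}, are $\cO(r)$. We find a suitable $k$ at each scale by doubling. All these searches together then cost as much as one randomized SVD of rank $\cO(r)$.

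The third is that the iterations control only the Frobenius norm. One further gradient step, on independent samples and with a much higher clipping level, turns a Frobenius error $v$ into a spectral error of order $(v+\tau)\sqrt{p/m}$.

\section{Related Work}

Convex programs recover $L_*$ from $\cO(pr)$ rank-one projections~\cite{cz,ccg,krt}, even for heavy-tailed designs~\cite{hl}. Cai and Zhang~\cite{cz} also show that $\Omega(pr)$ samples are necessary, and they prove the lower bound $\tau\sqrt{pr/m}$ in Frobenius norm.

Among non-convex methods, the analyses of alternating minimization~\cite{zjd} and factored gradient descent~\cite{lmcc} need sample sizes that are superlinear in $r$ and depend on the condition number. McRae~\cite{mcrae} recently showed that the factored matrix LASSO has a benign landscape given $\cO(pr\log p)$ samples. The closest works to ours are~\cite{sh,fs}; see Table~\ref{tab}.

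Several of our ingredients are borrowed. Implicit gradients are from~\cite{sh}, and differencing pairs of samples is from~\cite{cz,ccg}. Truncated gradients are standard in phase retrieval~\cite{cc}, and Definition~\ref{def:crip} resembles the approximate invertibility condition of~\cite{fjpy}. Tangent steps, and the fact that the normal component is quadratically small near the solution, come from Riemannian optimization~\cite{wccl}. Rank-adaptive methods also add normal directions of the gradient~\cite{ga}. Working one scale at a time is a known way to handle ill-conditioning in matrix completion~\cite{jn,cly}. What we add is the bound on the total number of normal directions. Our last step combines debiasing on a split sample~\cite{xia} with the choice of a truncation level by an order statistic~\cite{lm}. Finally, our lower bounds count feature entries read, as in learning with partially observed attributes~\cite{css}.

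\section{Main Results}

\subsection{Preliminaries}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_j(\cdot)$ for the $j$th largest singular value (zero if $j>p$). ``Rank-$r$'' means rank at most $r$, and $x^{(j)}$ is the $j$th entry of $x$. Throughout, $p\ge2$ and $1\le r\le p$. The letters $C,c$ denote positive absolute constants, and $\tO$ hides powers of $\log p$. Time is counted in exact arithmetic operations, with the usual charge of $\cO(k^3)$ for a $k\times k$ SVD.

We assume that the pairs $(x_i,e_i)$ are i.i.d., with
\begin{equation}\label{eq:noise}
x_i\sim\mathcal N(0,I),\qquad \E[e_i\mid x_i]=0,\qquad \E[e_i^2\mid x_i]\le\tau^2 .
\end{equation}
Put $a_i=(x_{2i-1}+x_{2i})/\sqrt2$, $b_i=(x_{2i-1}-x_{2i})/\sqrt2$ and $z_i=(y_{2i-1}-y_{2i})/2$. Then $a_i,b_i$ are independent standard Gaussian vectors, and
\begin{equation}\label{eq:bil}
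z_i=a_i^TL_*b_i+w_i,\qquad \E[w_i\mid a_i,b_i]=0,\qquad \E[w_i^2\mid a_i,b_i]\le\tau^2 .
\end{equation}
For a batch of $n$ triples $(a_i,b_i,z_i)$, let $\A(M)=(a_i^TMb_i)_{i\le n}$ and $\A^*(v)=\sum_iv^{(i)}a_ib_i^T$. We fix the parameters
\[
\delta=2^{-18},\qquad B=100,\qquad \theta=\frac{\delta}{12B},\qquad \gamma=\frac{\theta}{2B},\qquad \bar k=\frac{144\,r}{\delta^2}.
\]
The clipping function $\psi_T(t)=\max(-T,\min(t,T))$ acts on vectors entrywise. For $v\in\R^n$, let $|v|_\gamma$ be $1/n$ times the sum of the $|v^{(i)}|$ after the $\lfloor\gamma n\rfloor$ largest have been removed.

\begin{definition}[Clipped RIP]\label{def:crip}
The operator $\A$ satisfies C-RIP$(s)$ if the following hold for all rank-$s$ matrices $\Delta,W$ and all $\xi\in\R^n$. First,
\begin{equation}\label{eq:ripa}
\tfrac12\|\Delta\|_F-|\xi|_\gamma\le|\A(\Delta)+\xi|_\gamma\le\|\Delta\|_F+|\xi|_\gamma .
\end{equation}
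Second, for every $\mu>0$ with $\|\Delta\|_F\le\mu$ and $|\xi|_\gamma\le\theta\mu$,
\begin{equation}\label{eq:ripb}
\Big|\Big\langle\tfrac1n\A^*\psi_{B\mu}\big(\A(\Delta)+\xi\big)-\Delta,\;W\Big\rangle\Big|\le\delta\mu\|W\|_F .
\end{equation}
\end{definition}

Our approximate projection is randomized subspace iteration.

\begin{definition}[Approximate range]
For $Y\in\R^{p\times p}$ and $1\le k<p$, $\Range(Y,k)$ is an orthonormal basis of the column space of $(YY^T)^qY\Omega$, where $q=\lceil13\log_2p\rceil$ and $\Omega\in\R^{p\times k}$ is a fresh standard Gaussian matrix. For $k=0$ it is empty, and for $k\ge p$ it is an orthonormal basis of the column space of $Y$. A call with output $Q$ \emph{succeeds} if $\|(I-QQ^T)Y\|_2\le2\sigma_{k+1}(Y)$.
\end{definition}

\subsection{Algorithms and theoretical results}

Our first algorithm, \emph{Tangent-First Rank-One Matrix} recovery or TF-ROM, reduces the Frobenius error to the noise level. It is given as Algorithm~\ref{alg:tf}. It monitors the loss $\ell(L)=|z-\A(L)|_\gamma$. We write $P_U^\perp$ and $P_V^\perp$ for the projectors onto the orthogonal complements of the column and row spaces of the current iterate. Iterates are stored in factored form, and $G$ and $G_\perp$ are never formed. All proofs are in the appendix.

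\begin{algorithm}[t]
\caption{TF-ROM}\label{alg:tf}
\begin{algorithmic}
\STATE \textbf{Inputs:} a batch $(\A,z)$ of size $n$, rank $r$, number of rounds $K$
\STATE \textbf{Initialization:} $L_0\leftarrow0$, $\mathit{used}\leftarrow0$
\FOR{$t=0,\dots,K-1$}
\STATE \textbf{if} $\ell(L_t)=0$ \textbf{then return} $L_t$
\STATE $\mu_t\leftarrow3\ell(L_t)$,\quad $G\leftarrow\frac1n\A^*\psi_{B\mu_t}(z-\A(L_t))$,\quad $G_\perp\leftarrow P_U^\perp GP_V^\perp$
\FOR{$k=0,1,2,4,8,\dots$}
\STATE $\mathit{used}\leftarrow\mathit{used}+k$;\quad \textbf{if} $\mathit{used}>\bar k$ \textbf{then return} $L_t$
\STATE $Q\leftarrow\Range(G_\perp,k)$,\quad $M\leftarrow L_t+(G-G_\perp)+QQ^TG_\perp$
\STATE \textbf{if} $\ell(M)\le\ell(L_t)/16$ \textbf{then} leave the inner loop
\ENDFOR
\STATE $L_{t+1}\leftarrow\cP_r(M)$;\quad \textbf{if} $\ell(L_{t+1})>\ell(L_t)/2$ \textbf{then return} $L_t$
\ENDFOR
\STATE \textbf{Return:} $L_K$
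\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear convergence of TF-ROM]\label{thm:conv}
Suppose that $\A$ satisfies C-RIP$(3r+\bar k)$. Let $z=\A(X)+\xi$, where the rank-$r$ matrix $X$ and the vector $\xi$ are arbitrary and may depend on $\A$. With probability at least $1-Cp^{-10}$ over its internal randomness, TF-ROM returns a rank-$r$ matrix $L$ with
\[
\|L-X\|_F\le2^{1-K}\|X\|_F+C|\xi|_\gamma .
\]
\end{theorem}

In particular, TF-ROM tolerates arbitrary corruption of a small constant fraction of the observations. Its hypothesis holds at the optimal sample size.

\begin{theorem}[Verifying C-RIP]\label{thm:rip}
There are absolute constants $C_1,c$ such that, if $n\ge C_1ps$, then $\A$ satisfies C-RIP$(s)$ with probability at least $1-e^{-cn}$.
\end{theorem}

Our second algorithm, \emph{Debiased Rank-One Matrix} recovery or DB-ROM, follows TF-ROM with one more gradient step and one approximate projection. It is given as Algorithm~\ref{alg:db}. The next theorem describes the effect of the extra step.

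\begin{algorithm}[t]
\caption{DB-ROM}\label{alg:db}
\begin{algorithmic}
\STATE \textbf{Inputs:} $\{(x_i,y_i)\}_{i=1}^m$, rank $r$, accuracy $\epsilon$
\STATE Form disjoint batches of triples~\eqref{eq:bil}: $I_1$ of size $n=\lceil C_1p(3r+\bar k)\rceil$, and $I_2,I_3$ of size $n'=\lfloor m/8\rfloor$
\STATE $L\leftarrow$ TF-ROM on $I_1$ with $K=\lceil\log_2(2/\epsilon)\rceil$
\STATE $T\leftarrow$ the $p$th largest of the numbers $|z_i-a_i^TLb_i|$, $i\in I_2$
\STATE $\widetilde L\leftarrow L+\frac1{n'}\sum_{i\in I_3}\psi_T(z_i-a_i^TLb_i)\,a_ib_i^T$
\STATE $S\leftarrow(\widetilde L+\widetilde L^T)/2$,\quad $Q\leftarrow\Range(S,r)$
\STATE \textbf{Return:} $\widehat L=Q(Q^TSQ)Q^T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounding the statistical error]\label{thm:stat}
Let $n'\ge2p$, and let $L$ be any matrix independent of the batches $I_2,I_3$. With probability at least $1-4e^{-p/6}$,
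\[
\|\widetilde L-L_*\|_2\le C\sqrt{p/n'}\,\big(\tau+\|L-L_*\|_F\big).
\]
\end{theorem}

Together these results give our main theorem.

\begin{theorem}[Accuracy of DB-ROM]\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Let $L_*$ be any symmetric matrix, assume~\eqref{eq:model} and~\eqref{eq:noise}, and let $m\ge C_0pr$ and $0<\epsilon\le1/2$. Then DB-ROM returns a symmetric rank-$r$ matrix that satisfies~\eqref{eq:main} with probability at least $1-Cp^{-10}$. If $L_*$ has rank at most $r$, this reads
\[
\|\widehat L-L_*\|_2\le C\tau\sqrt{p/m}+\epsilon\|L_*\|_2 .
\]
\end{theorem}

For $r\le p/2$ we have $\sigma_{2r+1}(L_*)\le\|L_*-\cP_r(L_*)\|_F/\sqrt r$. Running DB-ROM with rank $2r$ on $\cO(pr)$ noiseless samples therefore approximates \emph{any} symmetric matrix to spectral error $C\|L_*-\cP_r(L_*)\|_F/\sqrt r+\epsilon\|L_*\|_2$.

\begin{theorem}[Running time]\label{thm:time}
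Let $m\ge C_0pr$ and $0<\epsilon\le1/2$. On every input, DB-ROM runs in time
\[
\cO\big(mpr\log p+p^2r^2\log(1/\epsilon)\big)
\]
with ordinary matrix multiplication. If $r\le p^{0.17}$, it can be implemented in time $\tO(mp+p^2r\log(1/\epsilon))$.
\end{theorem}

We end with the lower bounds. An algorithm receives all the $y_i$ for free and reads the entries $x_i^{(j)}$ one at a time. It may be adaptive and randomized, and its computation is unrestricted. The number of entries read is thus a lower bound on running time.

\begin{theorem}[Noiseless lower bound]\label{thm:lb1}
Let $2\le r\le p$, $e=0$ and $\epsilon\le(40mp)^{-12}$. For every algorithm that reads fewer than $p^2r/12$ entries, there is a symmetric rank-$r$ matrix $L_*$ such that
$\pr(\|\widehat L-L_*\|_2\le\epsilon\|L_*\|_2)\le1/5$.
\end{theorem}

\begin{theorem}[Noisy lower bound]\label{thm:lb2}
Let $m\ge p$ and $1\le R\le mp$, and let $e_i\sim\mathcal N(0,\tau^2)$ be independent of $x_i$, with $\tau>0$. For every algorithm that reads at most $R$ entries, there is a symmetric rank-one matrix $L_*$ such that, with probability at least $1/3$,
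\[
\|\widehat L-L_*\|_2\ge c\,\tau\sqrt{\frac pm}\,\Big(\frac{mp}{R}\Big)^{1/4}.
\]
\end{theorem}

Taking $R=mp$ shows that the rate in Theorem~\ref{thm:main} is minimax. Taking $R$ smaller shows that any algorithm with this rate reads a constant fraction of its input. Moreover, suppose that $2\le r\le p^{0.17}$, that $C_0pr\le m\le p^{\cO(1)}$, and that $\epsilon$ is a sufficiently small inverse polynomial in $p$. Then Theorems~\ref{thm:main}--\ref{thm:lb1} determine the time complexity of noiseless recovery to be $p^2r$, up to powers of $\log p$.

\section{Appendix}

We begin with the bound on the normal components. For a rank-$r$ matrix $X$ and $\mu>0$, define
\[
t_j=\Big(\sum_{l\ge j}\sigma_l(X)^2\Big)^{1/2},\qquad
\chi(\mu)=\#\{j\le r:\ \delta\mu<t_j\le\mu/\delta\}.
\]

\begin{lemma}[Normal components across scales]\label{lem:normal}
\emph{(i)} If $\mu_0,\mu_1,\dots$ are positive and $\mu_{t+1}\le\mu_t/2$, then $\sum_t\chi(\mu_t)\le36r$.

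\emph{(ii)} Let $\|X-L\|_F\le\mu$, and let $P_U^\perp,P_V^\perp$ be the projectors associated with $L$. Then $P_U^\perp(X-L)P_V^\perp=N_1+N_2$, where $N_1$ has rank at most $r$ and
\[
\|N_1\|_F\le\mu,\qquad\|N_1\|_*\le2\max\{\sqrt{\chi(\mu)},\delta\}\,\mu,\qquad\|N_2\|_F\le\delta\mu .
\]
\end{lemma}

\begin{proof}
An index $j$ is counted only when $\mu\in[\delta t_j,t_j/\delta)$. Since $\delta^{-2}=2^{36}$, this interval contains at most $36$ of the $\mu_t$. This proves (i).

For (ii), write $\chi=\chi(\mu)$ and $h=\#\{j:t_j>\mu/\delta\}$. Split the SVD of $X$ as $X_1+X_2+X_3$, where $X_1$ holds the first $h$ terms and $X_2$ the next $\chi$ terms. Then $\|X_3\|_F\le\delta\mu$. Put
\[
N_1=P_U^\perp(X_1+X_2)P_V^\perp,\qquad N_2=P_U^\perp X_3P_V^\perp .
\]
These sum to $P_U^\perp(X-L)P_V^\perp$ because $P_U^\perp L=0$, and $\|N_2\|_F\le\delta\mu$.

Any sum $X'$ of terms of the SVD can be obtained from $X$ by an orthogonal projection on the right, and also by one on the left. As $P_U^\perp X=P_U^\perp(X-L)$ and $XP_V^\perp=(X-L)P_V^\perp$, we get
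\begin{equation}\label{eq:partial}
\|P_U^\perp X'\|_F\le\mu,\qquad\|X'P_V^\perp\|_F\le\mu .
\end{equation}
Hence $\|N_1\|_F\le\mu$ and $\|P_U^\perp X_2P_V^\perp\|_*\le\sqrt\chi\,\mu$.

If $h\ge1$, then $\mu^2/\delta^2<t_h^2\le(\chi+1)\sigma_h(X)^2+\delta^2\mu^2$, so $\sigma_h(X)\ge\mu/(2\delta\sqrt{\chi+1})$. Writing $X_1=X_1X_1^\dagger X_1$ with the pseudoinverse $X_1^\dagger$ and using~\eqref{eq:partial},
\[
\|P_U^\perp X_1P_V^\perp\|_*\le\|P_U^\perp X_1\|_F\,\|X_1^\dagger\|_2\,\|X_1P_V^\perp\|_F\le\frac{\mu^2}{\sigma_h(X)}\le2\delta\sqrt{\chi+1}\,\mu .
\]
If $h=0$ then $X_1=0$. In both cases $\|N_1\|_*\le(\sqrt\chi+2\delta\sqrt{\chi+1})\mu$, which gives the claim.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
In the setting of Theorem~\ref{thm:conv}, consider a round with $\|X-L_t\|_F\le\mu_t$ and $|\xi|_\gamma\le\theta\mu_t$. If $\chi(\mu_t)/\delta^2\le k\le\bar k$ and the call to $\Range$ succeeds, then $\|X-M\|_F\le\mu_t/128$.
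\end{lemma}

\begin{proof}
Write $\mu=\mu_t$, $\chi=\chi(\mu)$, $\Delta=X-L_t$ and $D=G-\Delta$. By~\eqref{eq:ripb},
\begin{equation}\label{eq:D}
|\langle D,W\rangle|\le\delta\mu\|W\|_F\qquad\text{whenever }\mathrm{rank}(W)\le3r+\bar k .
\end{equation}
The columns of $Q$ lie in the range of $P_U^\perp$. Therefore $\Gamma(Y)=(I-QQ^T)P_U^\perp YP_V^\perp$ is an orthogonal projection on $\R^{p\times p}$. It does not increase rank, and $Y-\Gamma(Y)$ always has rank at most $2r+k$. Since $M=L_t+G-\Gamma(G)$,
\[
X-M=\Gamma(\Delta)-(D-\Gamma(D)).
\]
Taking $W=D-\Gamma(D)$ in~\eqref{eq:D} gives $\|D-\Gamma(D)\|_F\le\delta\mu$. Also $\Gamma(\Delta)=\Gamma(N_1+N_2)$, with $N_1,N_2$ from Lemma~\ref{lem:normal}.

If $\chi=0$, then $\|\Gamma(\Delta)\|_F\le3\delta\mu$, so $\|X-M\|_F\le4\delta\mu$ and we are done.

Let $\chi\ge1$. Taking $W=\cP_k(G)$ in~\eqref{eq:D} gives $\|\cP_k(G)\|_F\le(1+\delta)\mu\le2\mu$. As the call succeeded,
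\[
\|\Gamma(G)\|_2\le2\sigma_{k+1}(G_\perp)\le2\sigma_{k+1}(G)\le4\mu/\sqrt k .
\]
It follows that
\begin{align*}
\|\Gamma(\Delta)\|_F^2&=\langle\Gamma(G),N_1\rangle-\langle D,\Gamma(N_1)\rangle+\langle\Gamma(\Delta),N_2\rangle\\
&\le\frac{4\mu}{\sqrt k}\cdot2\sqrt\chi\,\mu+\delta\mu^2+\delta\mu^2\le10\delta\mu^2 ,
\end{align*}
where the three terms are bounded by the duality of the spectral and nuclear norms, by~\eqref{eq:D}, and by Cauchy--Schwarz. Thus $\|X-M\|_F^2\le(10\delta+\delta^2)\mu^2\le16\delta\mu^2=(\mu/128)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
There are at most $\bar k\le Cp$ calls to $\Range$ with $k\ge1$. By Lemma~\ref{lem:range} below, they all succeed with probability at least $1-Cp^{-13}$. Assume that they do.

Put $\nu=|\xi|_\gamma$ and $\ell_t=\ell(L_t)$, and call round $t$ \emph{active} if $\nu<\theta\ell_t$. A new round starts only after the loss has halved. So the $\mu_t$ satisfy the hypothesis of Lemma~\ref{lem:normal}(i), and every round before an active round is active. We show that the algorithm does not return during an active round.

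In such a round $\ell_t>0$, and~\eqref{eq:ripa} gives $\|X-L_t\|_F\le2(\ell_t+\nu)\le\mu_t$. Each candidate $M$ has rank at most $2r+k$, because $\Gamma(L_t)=0$ implies $M=(L_t+G)-\Gamma(L_t+G)$. Hence~\eqref{eq:ripa} applies to $X-M$. If the inner loop tries some $k\ge\chi(\mu_t)/\delta^2$, then Lemma~\ref{lem:step} yields
\[
\ell(M)\le3\ell_t/128+\nu\le\ell_t/16,
\]
and the loop ends. The values of $k$ up to and including the first such one sum to at most $4\chi(\mu_t)/\delta^2$; this also holds when $\chi(\mu_t)=0$. By Lemma~\ref{lem:normal}(i), the counter $\mathit{used}$ stays at most $144r/\delta^2=\bar k$ during active rounds.

The inner loop therefore ends with some $M$ such that $\ell(M)\le\ell_t/16$. By~\eqref{eq:ripa}, $\|X-M\|_F\le\ell_t/8+2\nu$. Since $X$ has rank at most $r$, we have $\|X-\cP_r(M)\|_F\le2\|X-M\|_F$. Applying~\eqref{eq:ripa} again gives $\ell_{t+1}\le\ell_t/4+5\nu\le\ell_t/2$, so the round is completed.

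Consequently, the output satisfies $\ell(L)\le\max\{\nu/\theta,\,2^{-K}\ell_0\}$. The theorem follows from $\ell_0\le\|X\|_F+\nu$ and $\|L-X\|_F\le2(\ell(L)+\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $C_0$ we have $n\le m/4$ and $n'\ge2p$, so the batches exist. Put $X=\cP_r(L_*)$ and $v_0=\tau+\|L_*-X\|_F$. On $I_1$ we have $z=\A(X)+\xi$, where the entries of $\xi=\A(L_*-X)+w$ are i.i.d.\ with second moment at most $v_0^2$. By Markov's inequality and the Chernoff bound, with probability at least $1-e^{-\gamma n/6}$ at most $\gamma n$ of them exceed $v_0\sqrt{2/\gamma}$ in absolute value. Then $|\xi|_\gamma\le v_0\sqrt{2/\gamma}$. Theorems~\ref{thm:conv} and~\ref{thm:rip} now give
\[
\|L-L_*\|_F\le\epsilon\sqrt r\,\|L_*\|_2+Cv_0 .
\]
By Theorem~\ref{thm:stat} and the symmetry of $L_*$,
\[
\eta:=\|S-L_*\|_2\le C\sqrt{p/m}\,\big(v_0+\epsilon\sqrt r\|L_*\|_2\big)\le C\sqrt{p/m}\,v_0+\tfrac{\epsilon}{4}\|L_*\|_2 ,
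\]
provided that $C_0$ is large enough.

Let $P=QQ^T$. The two terms in $S-PSP=(I-P)S+PS(I-P)$ have orthogonal column spaces, and each has norm at most $\|(I-P)S\|_2$. If the last call to $\Range$ succeeds, Weyl's inequality gives
\[
\|S-\widehat L\|_2\le2\sqrt2\,\sigma_{r+1}(S)\le3(\sigma_{r+1}(L_*)+\eta).
\]
Thus $\|\widehat L-L_*\|_2\le3\sigma_{r+1}(L_*)+4\eta$, which is~\eqref{eq:main}. The failure probabilities sum to at most $Cp^{-10}$.
\end{proof}

\subsection{Supporting lemmas and theorems}

\begin{lemma}\label{lem:range}
For every $Y$ and $k$, the call $\Range(Y,k)$ succeeds with probability at least $1-2p^{-14}$.
\end{lemma}

\begin{proof}
Only $1\le k<p$ needs an argument. Write $\Omega$ in the basis of right singular vectors of $Y$. Let $\Omega_1$ be its first $k$ rows and $\Omega_2$ the others; both are standard Gaussian. Theorems 9.1 and 9.2 of~\cite{hmt} give
\[
\|(I-QQ^T)Y\|_2\le\big(1+\|\Omega_2\|_2\|\Omega_1^{-1}\|_2\big)^{1/(2q+1)}\sigma_{k+1}(Y).
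\]
By Markov's inequality, $\|\Omega_2\|_F\le p^8$ except with probability $p^{-14}$. The norm of a row of $\Omega_1^{-1}$ is the reciprocal of the distance from a column of $\Omega_1$ to the span of the others, so it is distributed as $1/|g|$ with $g\sim\mathcal N(0,1)$. Hence $\|\Omega_1^{-1}\|_2\le p^{16}$ except with probability $p^{-14}$. Finally, $(1+p^{24})^{1/(2q+1)}\le2$.
\end{proof}

\begin{lemma}[Bernstein's inequality; {\cite[Theorem 2.10]{blm}}]\label{lem:bern}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with $\E|Z_1|^j\le\frac{j!}2V\kappa^{j-2}$ for all integers $j\ge2$. Then, for $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\frac1n\sum_iZ_i-\E Z_1\Big|\le\sqrt{2Vx/n}+\kappa x/n .
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $\zeta_W=a^TWb$ for independent standard Gaussian vectors $a,b$. Then
\[
\E\zeta_\Delta\zeta_W=\langle\Delta,W\rangle,\qquad\E\zeta_W^4\le9\|W\|_F^4,\qquad\tfrac2\pi\|W\|_F\le\E|\zeta_W|\le\sqrt{\tfrac2\pi}\,\|W\|_F .
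\]
If $\|W\|_F\le1$, then $\E e^{|\zeta_W|/2}\le3$ and $\E(|\zeta_W|-B)_+^2\le\theta^2$.
\end{lemma}

\begin{proof}
The identity follows by expansion. For the rest we may take $W=\mathrm{diag}(\sigma_j)$. Given $b$, the variable $\zeta_W$ is Gaussian with variance $\|Wb\|_2^2$. So $\E\zeta_W^4=3\E\|Wb\|_2^4\le9\|W\|_F^4$ and $\E|\zeta_W|=\sqrt{2/\pi}\,\E\|Wb\|_2$. Jensen's inequality, applied to the vector $(\sigma_j|b^{(j)}|)_j$, gives $\sqrt{2/\pi}\|W\|_F\le\E\|Wb\|_2\le\|W\|_F$.

If $\|W\|_F\le1$, then $\E e^{\pm\zeta_W/2}=\prod_j(1-\sigma_j^2/4)^{-1/2}\le\sqrt{4/3}$. Hence $\E e^{|\zeta_W|/2}\le3$ and $\pr(|\zeta_W|>t)\le3e^{-t/2}$. Integrating, $\E(|\zeta_W|-B)_+^2\le24e^{-50}\le\theta^2$.
\end{proof}

\subsection{Verification of C-RIP and the statistical error}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
We may assume $s\le p$. Let $\mathcal K$ be the set of rank-$s$ matrices of Frobenius norm at most one. By~\cite[Lemma 3.1]{cp}, those of norm exactly one have an $\alpha$-net of size $(9/\alpha)^{(2p+1)s}$. Discretizing the norm as well, we obtain a $(\theta/2)$-net $\mathcal K_0\subset\mathcal K$ of size $e^{Cps}$.

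Write $\E_n$ for the average over the batch. For $\Delta,W\in\mathcal K_0$, consider the variables
\[
|\zeta_W|,\qquad(|\zeta_W|-B)_+,\qquad\psi_B(\zeta_\Delta)\zeta_W .
\]
Each is at most $B|\zeta_W|$ in absolute value. By Lemmas~\ref{lem:bern} and~\ref{lem:gauss} and a union bound, all their averages are within $\theta$ of their means with probability at least $1-e^{-cn}$, if $C_1$ is large. Assume this event.

Let $\beta=\sup_{W\in\mathcal K}\E_n|\zeta_W|$, and let a prime denote a nearest point of $\mathcal K_0$. The matrix $W-W'$ is a sum of two rank-$s$ matrices of norm at most $\theta/2$, so $\E_n|\zeta_{W-W'}|\le\theta\beta$. Thus $\beta\le\sqrt{2/\pi}+\theta+\theta\beta$, and $\beta\le1$. If $\|W\|_F=1$, we likewise get $\E_n|\zeta_W|\ge\frac2\pi(1-\theta/2)-2\theta\ge0.6$. So, for all $W\in\mathcal K$,
\begin{equation}\label{eq:unif}
0.6\|W\|_F\le\E_n|\zeta_W|\le\|W\|_F,\qquad\E_n|\zeta_{W-W'}|\le\theta,\qquad\E_n(|\zeta_W|-B)_+\le3\theta .
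\end{equation}

The upper bound in~\eqref{eq:ripa} follows by removing the indices that are removed in $|\xi|_\gamma$. For the lower bound, remove both these and the indices removed in $|\A(\Delta)+\xi|_\gamma$. By the last inequality of~\eqref{eq:unif}, these at most $2\gamma n$ indices contribute at most $(2\gamma B+3\theta)\|\Delta\|_F=4\theta\|\Delta\|_F$ to $\E_n|\zeta_\Delta|$. The triangle inequality on the other indices gives $|\A(\Delta)+\xi|_\gamma\ge(0.6-4\theta)\|\Delta\|_F-|\xi|_\gamma$.

For~\eqref{eq:ripb}, homogeneity lets us take $\mu=1$ and $\Delta,W\in\mathcal K$. For real $u,u',g$,
\[
|\psi_B(u)-\psi_B(u')|\,|g|\le B\min\{|u-u'|,2B\}+2B(|g|-B)_+ .
\]
Also $\E_n\min\{|\xi|,2B\}\le\theta+2B\gamma=2\theta$. With~\eqref{eq:unif}, this gives
\[
\E_n\big|\big(\psi_B(\zeta_\Delta+\xi)-\psi_B(\zeta_{\Delta'})\big)\zeta_W\big|\le3B\theta+6B\theta=9B\theta .
\]
Replacing $W$ by $W'$ in $\E_n\psi_B(\zeta_{\Delta'})\zeta_W$ costs at most $B\theta$, and then replacing $\E_n$ by $\E$ costs at most $\theta$. By Cauchy--Schwarz and Lemma~\ref{lem:gauss}, $\E\psi_B(\zeta_{\Delta'})\zeta_{W'}$ is within $\theta$ of $\langle\Delta',W'\rangle$, which is within $\theta$ of $\langle\Delta,W\rangle$. The total is $10B\theta+3\theta\le\delta$.
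\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Condition on $L$. Let $\Delta=L_*-L$ and $v^2=\|\Delta\|_F^2+\tau^2$; the case $v=0$ is trivial. The residuals are i.i.d.\ copies of $\rho=\zeta_\Delta+w$, and $\E\rho^2\le v^2$.

We first locate $T$. The expected number of residuals in $I_2$ with $|\rho|>v\sqrt{2n'/p}$ is at most $p/2$. Next, let $T_0=\inf\{t\ge0:\pr(|\rho|>t)\le2p/n'\}$. The expected number with $|\rho|\ge T_0$ is at least $2p$. By the Chernoff bound, except with probability $2e^{-p/6}$ we have $T_0\le T\le v\sqrt{2n'/p}$. Condition on such a $T$. An independent residual then has $\pr(|\rho|>T)\le2p/n'$.

Fix unit vectors $u,u'$ and put $g=(u^Ta)(u'^Tb)$. Then $\E\rho g=u^T\Delta u'$, and $(\E g^{2j})^{1/2}=(2j-1)!!\le2^jj!$. By~\eqref{eq:bil}, Cauchy--Schwarz and Lemma~\ref{lem:gauss},
\[
\E\rho^2|g|^j\le\big((\E\zeta_\Delta^4)^{1/2}+\tau^2\big)(\E g^{2j})^{1/2}\le3v^22^jj! .
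\]
This bounds both the bias and the moments of the clipped variable:
\begin{align*}
|\E\psi_T(\rho)g-u^T\Delta u'|&\le(\E\rho^2g^2)^{1/2}\,\pr(|\rho|>T)^{1/2}\le7v\sqrt{p/n'},\\
\E|\psi_T(\rho)g|^j&\le T^{j-2}\,\E\rho^2|g|^j\le\tfrac{j!}2\,(24v^2)(2T)^{j-2}\qquad(j\ge2).
\end{align*}
Lemma~\ref{lem:bern} with $x=6p$ now shows that $|u^T(\widetilde L-L_*)u'|\le Cv\sqrt{p/n'}$, except with probability $2e^{-6p}$. Take a union bound over $u,u'$ in a $1/4$-net of the sphere of size at most $9^p$. It fails with probability at most $2e^{-p}$, and the spectral norm is at most twice the maximum over the net.
\end{proof}

\subsection{Running time analysis}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $F_a,F_b\in\R^{n\times p}$ have rows $a_i^T,b_i^T$, so that $\A^*(v)=F_a^T\mathrm{diag}(v)F_b$. Applying $G$, $G_\perp$ or their transposes to $k$ vectors takes $\cO(npk)$ operations. So does evaluating $\A$ on a matrix given by factors with $k$ columns. The quantity $|v|_\gamma$ takes $\cO(n)$ operations by linear-time selection.

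\textbf{Running time of TF-ROM.} Let $U,V$ be orthonormal bases of the column and row spaces of $L_t$. Once per round we compute the residuals, the factors of
\[
G-G_\perp=U(U^TG)+(P_U^\perp GV)V^T,
\]
and the vector $\A(L_t+G-G_\perp)$. This takes $\cO(npr)$ operations. A trial with $k\ge1$ then needs only $Q$, $Q^TG_\perp$ and $\A(QQ^TG_\perp)$, and takes $\cO(npk\log p)$ operations. The accepted $M$ has factors with $\cO(r)$ columns. Two QR decompositions and one small SVD give $\cP_r(M)$ in $\cO(pr^2)$ operations, and its loss takes $\cO(npr)$. The values of $k$ tried in the whole run sum to at most $\bar k=\cO(r)$. Hence the total is
\[
\cO(nprK+np\bar k\log p)=\cO(p^2r^2\log(p/\epsilon)).
\]

\textbf{Running time of DB-ROM.} Pairing the samples and computing the residuals and $T$ takes $\cO(mpr)$ operations. The matrix $S$ is kept implicit and is applied to $\cO(\log p)$ blocks of at most $r$ vectors, which takes $\cO(mpr\log p)$ operations. This proves the first bound.

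\textbf{Fast multiplication.} For $k\le p^{0.17}$, the product of $Y_1\in\R^{p\times k}$ and $Y_2\in\R^{k\times p}$ has an arithmetic circuit of size $\tO(p^2)$~\cite{cop,wil}. The gradient of a function costs only a constant factor more than the function~\cite{bs}. Differentiating $\langle Z,Y_1Y_2\rangle$ in $Y_1$ shows that a $p\times p$ matrix $Z$ can be applied to $k$ vectors in $\tO(p^2)$ operations.

Now let $r\le p^{0.17}$, and cut the feature matrices into $p\times p$ blocks. A product with $\cO(r)$ vectors then costs $\tO(np)=\tO(p^2r)$ on $I_1$, and $\tO(mp)$ on $I_2$ and $I_3$. The accompanying scalings, projections and orthonormalizations cost no more. Each round of TF-ROM has $\cO(\log p)$ trials, hence $\cO(\log^2p)$ such products. The rest of DB-ROM has $\cO(\log p)$ of them. This proves the second bound.
\end{proof}

\subsection{Lower bounds}

In both proofs we draw $L_*$ from a prior and bound the average probability of success. By conditioning on its random choices, we may assume that the algorithm is deterministic.

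\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Let $h=\lfloor r/2\rfloor$ and $d=p-h$, so that $d^2h\ge p^2r/12$. Let $W\in\R^{d\times h}$ be standard Gaussian and put
\[
L_*=\frac12\begin{pmatrix}0&W\\W^T&0\end{pmatrix}.
\]
Writing $x_i=(u_i,v_i)\in\R^d\times\R^h$, we have $y_i=u_i^TWv_i$. Let $\widehat W$ be twice the upper right block of $\widehat L$. Success implies $\|\widehat W-W\|_F\le\epsilon\sqrt p\,\|W\|_F$.

Put $J=(40mp)^2$. Let $\mathcal E$ be the event that $\|W\|_F\le J$, that $\|x_i\|_2\le J$ for all $i$, and that $|(Wv_i)^{(j)}|\ge1/J$ for all $i,j$. Each $|(Wv_i)^{(j)}|$ stochastically dominates $|gg'|$ for independent standard normal $g,g'$. Hence
\[
\pr(\mathcal E^c)\le(p^2+mp)/J^2+2mp/\sqrt J\le1/10 .
\]
Let $t_*=1/(6mJ^4)$. Since $\epsilon\le J^{-6}$, success together with $\mathcal E$ implies $\|\widehat W-W\|_F\le t_*/90$.

Define the \emph{pattern} of a run to be the set $F$ of those $i$ for which all of $u_i$ was read, together with the first unread coordinate $j(i)$ of $u_i$ for each $i\notin F$. Always $|F|<dh$. Fix a possible pattern $\pi$. Let $\mathcal G_\pi$ be the $\sigma$-field generated by $y$ and by all feature entries except $u_i^{(j(i))}$, $i\notin F$. We can simulate the algorithm from these data until it asks for an excluded entry. So the event that the pattern is $\pi$ belongs to $\mathcal G_\pi$, and on this event $\widehat W$ is $\mathcal G_\pi$-measurable. Summing over $\pi$, it suffices to prove that for every Frobenius ball $\mathcal B$ of radius $t_*/90$ determined by $\mathcal G_\pi$,
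\begin{equation}\label{eq:ball}
\pr(\mathcal E,\ W\in\mathcal B\mid\mathcal G_\pi)\le1/10 .
\end{equation}

Given $\mathcal G_\pi$, the equations with $i\in F$ confine $W$ to an affine space $H$ of dimension at least one. For $i\notin F$, put
\[
c_i(W)=(Wv_i)^{(j(i))},\qquad g_i(W)=\frac{y_i-\sum_{j\ne j(i)}u_i^{(j)}(Wv_i)^{(j)}}{c_i(W)} .
\]
At the true $W$, the number $g_i(W)$ is the excluded entry of $u_i$. By Bayes' rule, the conditional density of $W$ on $H$ is proportional to
\[
f(W)=e^{-\|W\|_F^2/2}\prod_{i\notin F}\frac{e^{-g_i(W)^2/2}}{|c_i(W)|}.
\]
Moreover, $\mathcal E$ becomes the event that $W$ lies in a set $\mathcal S\subset H$ determined by $\mathcal G_\pi$.

Fix a direction $D$ parallel to $H$ with $\|D\|_F=1$. Let $W\in\mathcal S$, complete each $u_i$, $i\notin F$, with the entry $g_i(W)$, and let $W'=W+tD$ with $0\le t\le t_*$. Then $|c_i(W')-c_i(W)|\le tJ\le tJ^2|c_i(W)|$, and in particular $|c_i(W')|\ge1/(2J)$. Hence
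\[
|g_i(W')-g_i(W)|=\frac{t\,|u_i^TDv_i|}{|c_i(W')|}\le2tJ^3 .
\]
Since $|g_i(W)|\le J$ and $\|W\|_F\le J$, we obtain
\[
\log f(W)-\log f(W')\le2tJ+m(3tJ^4+tJ^2)\le6mJ^4t\le1 .
\]
The $30$ translates of $\mathcal S\cap\mathcal B$ by $(lt_*/30)D$, $l=1,\dots,30$, are disjoint subsets of $H$. Each has at least $1/e$ times the conditional mass of $\mathcal S\cap\mathcal B$. That mass is therefore at most $e/30<1/10$, which proves~\eqref{eq:ball}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
We use Assouad's method. For uniform signs $\omega=(\omega_2,\dots,\omega_p)$, let $u=(1,\omega/\sqrt p)$ and $L_*=\lambda uu^T$, where
\[
\lambda=c_1\tau\sqrt{p/m}\,(mp/R)^{1/4}
\]
and $c_1\le1$ is a small constant. Put $\alpha=\lambda/(\tau\sqrt p)$. Then $\alpha^2=c_1^2\sqrt{p/(mR)}\le1$.

Fix $\omega$ and $j\ge2$, and let $u'$ be $u$ with its $j$th entry negated. Reveal for free all data except the signs of $x_1^{(j)},\dots,x_m^{(j)}$. The revealed data have the same law under $u$ and $u'$, because negating the $j$th feature exchanges the two models. Given these data, the hidden signs are independent. The log-likelihood ratio of the $i$th sign, evaluated under $u$, is
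\[
\Lambda_i=\frac{2e_iD_i+D_i^2}{2\tau^2},\qquad
D_i=\lambda\big((u^Tx_i)^2-(u'^Tx_i)^2\big)=4\lambda u^{(j)}x_i^{(j)}\sum_{l\ne j}u^{(l)}x_i^{(l)} .
\]
Gaussian moment bounds, with $\|u\|_2^2\le2$ and $\alpha\le1$, give $\E\Lambda_i^4\le C\alpha^4$.

Negating the hidden sign while keeping $y_i$ fixed negates $\Lambda_i$. So $|\Lambda_i|$ is determined by the revealed data, and the conditional Kullback--Leibler divergence for that sign is $|\Lambda_i|\tanh(|\Lambda_i|/2)\le\Lambda_i^2/2$. Let $R_j$ be the number of entries $x_i^{(j)}$ that are read. By the chain rule and Cauchy--Schwarz, the divergence between the transcripts under $u$ and $u'$ is at most
\[
\frac12\,\E_\omega\sum_i\mathbf 1\{x_i^{(j)}\text{ is read}\}\,\Lambda_i^2\le C\alpha^2\sqrt{m\,\E_\omega R_j}.
\]
Since $\sum_jR_j\le R$, the average of this bound over $j$ and $\omega$ is at most $C\alpha^2\sqrt{mR/(p-1)}\le Cc_1^2$. Choose $c_1$ so that this is at most $1/50$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$.

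Estimate $\omega_j$ by the sign of the $(j,1)$ entry of $\widehat L$, and let $N$ be the number of mistakes. Then $\E N\ge0.45(p-1)$, so $N\ge(p-1)/10$ with probability at least $1/3$. The first column of $L_*$ is $\lambda u$. On this event, therefore, $\|\widehat L-L_*\|_2\ge\lambda\sqrt{N/p}\ge\lambda/5$.
\end{proof}

\end{document}
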